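# RESTRICTIVE METRIC REGULARITY, REIFENBERG FLATNESS, AND A TOPOLOGICAL RANK THEOREM IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We prove Reifenberg's topological disk theorem for infinite-dimensional sets in every separable Banach space: a closed set that is close to infinite-dimensional affine subspaces at all points and small scales is locally homeomorphic to $\ell_2$. The admissible relative error is an absolute constant. A parametric version yields a rank theorem that requires no derivative, no surjectivity, and no complemented subspaces. Suppose that a mapping between separable Banach spaces is metrically regular onto its image and is close enough to an affine mapping on each small ball. If neither its level set nor its image is locally compact at the reference point, then, as a mapping onto its image, it is locally topologically equivalent to the projection $\ell_2\times\ell_2\to\ell_2$. For strictly differentiable mappings between such spaces, metric regularity onto the image alone implies local topological equivalence to the derivative. An example shows that the charts cannot in general be uniform homeomorphisms.

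2020 Mathematics Subject Classification: 49J53, 58C15, 57N20, 46B80.

**1. Introduction and preliminaries.** There are two classical ways to describe a nonlinear mapping near a regular point. The Lyusternik-Graves theorem gives a distance estimate and holds in all Banach spaces. The implicit function and rank theorems give coordinates in which the mapping is linear, but they need complements to the kernel and the range of the derivative. This paper shows that, in separable spaces, the distance estimate already produces topological coordinates.

The relevant estimate was isolated by Mordukhovich and Wang [12]. A mapping $f:X\to Y$ is *restrictively metrically regular* (RMR) around $\bar x$, with constant $\mu>0$, if

$$\operatorname{dist}(x;f^{-1}(y))\le\mu\|f(x)-y\|\tag{1.1}$$

for all $x$ near $\bar x$ and all $y\in f(X)$ near $f(\bar x)$. They proved that RMR forces the Fréchet derivative to have closed range [12, Theorem 2.2]. They also considered small Lipschitz perturbations $f$ of an operator $A$ with closed *complemented* range. Such an $f$ is RMR exactly when a projection onto $A(X)$ restricts to a local homeomorphism from $f(X)$ to $A(X)$ [12, Proposition 2.8 and Corollary 2.9]. Thus RMR acts as a metric form of constant rank. They expected complementation to be dispensable in their regularity estimates. For the structure of the image the difficulty is greater, because without a projection there is no candidate for the homeomorphism. The same holds for level sets: the Banach space rank theorem assumes both complements (see [5]), and the complement-free regular value theorem of An and Neeb [1, Theorem 3.6] assumes that parametrizations are given.

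We dispense with the complements and also with the fixed operator $A$. We only ask that, for all $x$ near $\bar x$ and all $r$ below some $r_0>0$, there be a bounded linear operator $A_{x,r}$ with

$$\|f(x+h)-f(x)-A_{x,r}h\|\le\frac{\delta_0r}{\mu}\qquad\text{whenever }\|h\|\le r,\tag{1.2}$$

where $\delta_0>0$ is an absolute constant. These operators need not stay close to one another as $r\downarrow0$, as the planar spiral $\zeta\mapsto\zeta|\zeta|^{i\theta}$ with small $\theta$ shows.

At this generality one meets Reifenberg's problem. A set $S$ is *$\delta$-flat at $(a,r)$ along a closed subspace $L$*, where $a\in S$, if

$$\begin{aligned}\operatorname{dist}(x;a+L)&\le\delta r&&\text{for }x\in S\cap B(a,r),\\ \operatorname{dist}(x;S)&\le\delta r&&\text{for }x\in(a+L)\cap B(a,r).\end{aligned}\tag{1.3}$$

Reifenberg [14] proved that closed subsets of $\mathbb R^n$ which are flat enough at all points and scales are locally topological disks; see also [6]. Edelen, Naber, and Valtorta [8, Proposition 2.9] extended this to $k$-dimensional flat sets in Banach spaces, and Hyde [9] adapted the construction of [6] to Hilbert spaces. In these results $\dim L$ is finite and the admissible $\delta$ depends on it. The proofs use partitions of unity with bounded overlap, which are unavailable when $\dim L=\infty$.

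Our main results are Theorem 5.1, the disk theorem for $\dim L=\infty$, and Theorem 5.2, the rank theorem under (1.1) and (1.2). Their limits are as follows. Both concern separable spaces, and we do not know whether separability can be removed. For a general flat set we obtain a homeomorphism of the ambient space only in infinite codimension. Locally compact level sets and images are treated only for strictly differentiable mappings (Corollary 5.4).

**Section 2** introduces a notion of flatness that mentions no subspaces and passes to level sets and images of RMR mappings. It yields retractions by Michael's method for paraconvex sets [11].

**Section 3** contains the main new step. We construct almost tangent vector fields that stay a fixed distance from any given finite-dimensional subspace, with constants independent of the overlap of the cover. These fields replace the translations used for topological groups by Dobrowolski and Toruńczyk [7].

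**Section 4** proves that flat families of sets are locally trivial. Its scheme is Toruńczyk's [15, 16], with the correction discussed in [4]. We need it with parameters and give full proofs. A parametric theory for Hilbert cube fibers is due to Toruńczyk and West [17].

**Section 5** derives the main theorems and gives the example.

All Banach spaces are real, and $B(a,r)$ is the closed ball. Products carry the sum metric. A set is *$r$-separated* if its distinct points are at distance at least $r$. We write $D$ and $\Sigma$ for the closed unit ball and the unit sphere of $\ell_2$. A closed subset of a metric space is a *Z-set* if every continuous mapping of a finite-dimensional cube into the space can be uniformly approximated by continuous mappings that miss this subset. Finite unions of Z-sets are Z-sets. Examples are $\Sigma$ and single points in $D$, and closed subsets of closed affine subspaces of infinite codimension in a Banach space. Besides the Dugundji extension theorem and the Bartle-Graves theorem, we use two classical facts; see [3].

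* **(K)** (Kadec, Klee) Every infinite-dimensional separable Banach space is homeomorphic to $\ell_2$, and so are $D$ and $\Sigma$.
* **(A)** (Anderson [2]) A homeomorphism between Z-sets of two spaces homeomorphic to $\ell_2$ extends to a homeomorphism between these spaces.

**2. Almost affine sets.** Throughout, $X$ is a separable Banach space and $\varepsilon>0$ is an absolute constant, small enough for the finitely many requirements below. The letter $C$ denotes absolute constants that do not depend on $\varepsilon$. We put $R:=1/\varepsilon$ and $\delta_0:=\varepsilon^3/3$.

**DEFINITION 2.1.** A set $S\subset X$ is *almost affine at $(a,r)$*, where $a\in S$, if

$$\operatorname{dist}\Big(a+\sum_i\lambda_i(x_i-a);S\Big)\le\varepsilon r\tag{2.1}$$

for all finite families $x_i\in S\cap B(a,r)$ and $\lambda_i\in\mathbb R$ with $\sum|\lambda_i|\le R$.

**PROPOSITION 2.2.** (i) *A set that is $\delta_0$-flat at $(a,Rr)$ is almost affine at $(a,r)$.*

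(ii) *If (1.2) holds at the point $a$ with radius $Rr$, then for $x_i\in B(a,r)$ and $\sum|\lambda_i|\le R$,*

$$\Big\|f\Big(a+\sum\lambda_i(x_i-a)\Big)-f(a)-\sum\lambda_i\big(f(x_i)-f(a)\big)\Big\|\le\frac{2\varepsilon r}{3\mu}.\tag{2.2}$$

**PROOF.** In (i), the vector $u:=\sum\lambda_i(x_i-a)$ satisfies $\|u\|\le Rr$ and $\operatorname{dist}(u;L)\le\delta_0R^2r$. Its distance from $L\cap B(0,Rr)$ is therefore at most $2\delta_0R^2r$, and so $\operatorname{dist}(a+u;S)\le3\delta_0R^2r=\varepsilon r$. In (ii) the linear terms cancel, and the errors add up to at most $(1+R)\delta_0Rr/\mu$. $\square$

**DEFINITION 2.3.** Let $Z$ be a complete separable metric space. A family $(S_z)_{z\in Z}$ of nonempty subsets of $X$, with distance functions $d_z:=\operatorname{dist}(\cdot\,;S_z)$, is *admissible* if the following hold.

(a) Each $S_z\cap B(0,R)$ is closed.

(b) In the supremum norm over $B(0,R)$, the function $d_z$ depends continuously on $z$, and any two of these functions differ by at most $\varepsilon$.

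(c) $S_z$ is almost affine at $(a,r)$ whenever $a\in S_z\cap B(0,R)$ and $0<r\le R$.

(d) For some $z_0$ one has $0\in S_{z_0}$, and $S_{z_0}\cap B(0,1/4)$ is not compact.

We fix an admissible family until the end of Section 4.

**LEMMA 2.4.** *There is a continuous mapping $(z,x)\mapsto\rho_z(x)\in S_z$ on $Z\times B(0,100)$ with*

$$\|\rho_z(x)-x\|\le4d_z(x).\tag{2.3}$$

*In particular, $\|\rho_z(x)-a\|\le5\|x-a\|$ for every $a\in S_z$.*

**PROOF.** Consider the open set of pairs $(z,x)$ with $\|x\|<R/20$ and $d_z(x)>0$. By (b), it carries a locally finite partition of unity $(\varphi_i)$, with associated points $x_i\in X$, such that

$$\|x_i-x\|<2d_z(x),\qquad d_z(x_i)<\varepsilon d_z(x)\qquad\text{whenever }\varphi_i(z,x)>0.$$

Put $\theta_z(x):=\sum\varphi_i(z,x)x_i$ on this set, and $\theta_z(x):=x$ where $d_z(x)=0$. Then $\|\theta_z(x)-x\|\le2d_z(x)$, so $\theta$ is jointly continuous. Replace each $x_i$ occurring at $(z,x)$ by a point of $S_z$ within $\varepsilon d_z(x)$ of it. The new points are within $6d_z(x)$ of one another, so (c) gives

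$$d_z(\theta_z(x))\le7\varepsilon d_z(x)\le d_z(x)/2.$$

Since $d_z(x)\le\|x\|+\varepsilon$, all iterates of $\theta_z$ are defined on $B(0,100)$. They converge uniformly in $(z,x)$, and by (a) their limit has the required properties. $\square$

Next we show that noncompactness in one place spreads, with a fixed constant, to all points, scales, and parameters.

**LEMMA 2.5.** *If $z\in Z$, $a\in S_z\cap B(0,1)$, and $0<r\le1$, then $S_z\cap B(a,r)$ contains an infinite $r/4$-separated set.*

**PROOF.** Call such a triple $(z,a,r)$ *rich* if the conclusion holds. We claim that it is rich as soon as $S_z\cap B(a,100r)$ contains an infinite $r/100$-separated set. By Ramsey's theorem, that set contains a sequence $(x_i)$ with mutual distances in $[t,2t]$ for some $t\ge r/100$. The points $a+\frac r{3t}(x_i-x_1)$ lie in $B(a,2r/3)$ and are $r/3$-separated. By (c) they are within $100\varepsilon r$ of $S_z$, which proves the claim. In particular, richness passes from $(z,a,r)$ to $(z,a,r')$ when $r/2\le r'\le\min\{2r,1\}$, and hence to every $r'\in(0,1]$.

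By (a), (d), and Ramsey's theorem, $S_{z_0}\cap B(0,1/4)$ contains a sequence $(x_i)$ with mutual distances in some $[t,2t]$, where $0<t\le1/2$. So $(z_0,x_1,2t)$ is rich, and therefore so is $(z_0,x_1,1)$. By (b), every $S_z\cap B(0,2)$ then contains an infinite $1/5$-separated set. The claim shows that all triples $(z,a,1)$ are rich, and the lemma follows. $\square$

The *total space* of the family is

$$M:=\{(z,a)\in Z\times X\mid a\in S_z,\ \|a\|<1\}.$$

It is a Polish space, and $d$ denotes its sum metric. A mapping between spaces having a $Z$-coordinate is *fiberwise* if it is continuous and preserves this coordinate. A *gauge* is a $10^{-3}$-Lipschitz function $\eta:M\to(0,\infty)$ with $\eta(z,a)\le10^{-3}(1-\|a\|)$. By infimal convolution, every positive continuous function on $M$ majorizes a gauge.

**3. Almost tangent fields.** Fix a gauge $\eta$. For $m=(z,a)\in M$ put

$$\Delta_m:=\frac{S_z-a}{\eta(m)},\qquad\tau_m(u):=\operatorname{dist}(u;\Delta_m).$$

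Note that $0\in\Delta_m$. Applying (c) to almost nearest points, we get

$$\tau_m\Big(\sum\lambda_iu_i\Big)\le\sum|\lambda_i|\tau_m(u_i)+300\varepsilon\qquad\text{if }\|u_i\|<100,\ \sum|\lambda_i|\le100.\tag{3.1}$$

Call a nonempty open set $U\subset M$ *small* if any two of its points $m=(z,a)$ and $m'=(z',a')$ satisfy

$$\|a-a'\|\le\varepsilon\eta(m),\qquad|\tau_m(u)-\tau_{m'}(u)|\le\varepsilon\quad\text{for }\|u\|<100.\tag{3.2}$$

By (b), every point has a small neighborhood. Choose a locally finite partition of unity $(\varphi_j)_{j\ge1}$ on $M$ whose supports $K_j$ lie in small sets $U_j$, and put $K^j:=K_1\cup\dots\cup K_j$.

A *field* is a finite sum $u(m)=\sum\psi_i(m)e_i$ with the following properties. The functions $\psi_i\ge0$ are continuous on $M$, $\sum\psi_i\le1$, and $\|e_i\|<3$. Moreover, each $\psi_i$ vanishes outside a small set containing a point $m_i$ with $\tau_{m_i}(e_i)<\varepsilon$. By (3.1) and (3.2), every field satisfies

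$$\|u(m)\|\le3,\qquad\tau_m(u(m))\le C\varepsilon\qquad(m\in M).\tag{3.3}$$

**LEMMA 3.1.** *For every $j$ and every finite-dimensional subspace $F\subset X$, there is a field $u$ with $\operatorname{dist}(u(m);F)\ge1/3$ for all $m\in K^j$.*

A direct induction on $j$ would lose a constant factor at every step. We avoid this by working in an ultrapower and keeping away from all of $X$. The advantage of $X$ over $F$ is that it contains the sets $\Delta_m$, which lets us restore the constants after each step.

**PROOF.** Let $\mathcal X$ be the ultrapower of $X$ along a free ultrafilter $\mathfrak U$ on $\mathbb N$. Regard $X$ as a subspace of $\mathcal X$, and let $q:=\operatorname{dist}(\cdot\,;X)$. Extend $\tau_m$ to $\mathcal X$ by $\tau_m((u_n)):=\lim_{\mathfrak U}\tau_m(u_n)$. The extension is $1$-Lipschitz and satisfies (3.1) and (3.2), so $\mathcal X$-valued fields make sense and satisfy (3.3). For each $u\in\mathcal X$ there is $e\in\mathcal X$ with $\tau_m(e)=0$ and $\|e-u\|=\tau_m(u)$.

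We show by induction on $j$ that some $\mathcal X$-valued field satisfies $q(u)\ge1/2$ on $K^j$, starting from the zero field and $K^0=\emptyset$. Let $u=\sum\psi_ie_i$ be such a field for $j-1$, and fix $m^*\in U_j$. By Lemma 2.5, $\Delta_{m^*}\cap B(0,1)$ contains a $1/4$-separated sequence $(x_k)$. The elements $(x_{\lfloor tn\rfloor})_n$, $t\ge1$, form an uncountable $1/4$-separated subset of $\mathcal X$. The span of $X$ and the vectors $e_i$ is separable, so one of these elements, say $e$, is at distance at least $1/10$ from it.

Take a continuous $\chi:M\to[0,1]$ equal to $1$ on $K_j$ and to $0$ outside $U_j$, and put $u':=u+\chi e$. Then $\|u'\|\le4$, $\tau_m(u'(m))\le C\varepsilon$, and

$$q(u')\ge\max\{\chi/10,\ q(u)-\chi\}\ge1/22\qquad\text{on }K^j.$$

On the open set $G:=\{q(u')>1/23\}$ define $w:=u'/q(u')$. Thus $q(w)=1$, $\|w\|\le92$, and $\tau_m(w(m))\le C\varepsilon$.

We now restore the constants. Given $m\in G$, choose $x\in X$ with $\|w(m)-x\|<1.1$. Then $\tau_m(x)<1.2$, so some $x'\in\Delta_m\subset X$ satisfies $\|w(m)-x'\|<2.3$. By (3.1), $\tau_m(w(m)-x')\le C\varepsilon$. Hence there is $e(m)\in\mathcal X$ with

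$$\tau_m(e(m))=0,\qquad\|e(m)\|<3,\qquad q\big(e(m)-w(m)\big)\le C\varepsilon\le1/4.$$

The range of $w$ is totally bounded. So $K^j$ is covered by finitely many small sets $G_l\subset G$ on each of which $w$ oscillates by at most $1/4$. Choose points $m_l\in G_l$ and continuous functions $\psi'_l\ge0$ vanishing outside $G_l$, whose sum is at most $1$ on $M$ and equals $1$ on $K^j$. The field $u'':=\sum\psi_l'e(m_l)$ satisfies $q(u''-w)\le1/2$ on $K^j$, so $q(u'')\ge1/2$ there. This completes the induction.

It remains to return to $X$. Let $\sum\psi_ie_i$ be the field obtained, with $e_i=(e_{i,n})_n$. Bounded sequences in $F$ converge along $\mathfrak U$, so

$$\lim_{\mathfrak U}\operatorname{dist}\Big(\sum\lambda_ie_{i,n};F\Big)\ge q\Big(\sum\lambda_ie_i\Big).$$

By equicontinuity, the limit is uniform in $\lambda_i\in[0,1]$. Also $\|e_{i,n}\|<3$ and $\tau_{m_i}(e_{i,n})<\varepsilon$ for $\mathfrak U$-almost all $n$. Hence $\sum\psi_ie_{i,n}$ is the required field for a suitable $n$. $\square$

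The fields allow us to record a real parameter in an arbitrarily small displacement of $M$.

**THEOREM 3.2.** *For every gauge $\eta$ there is a fiberwise mapping $p:M\times[0,\infty)\to M$ such that $d(p(m,s),m)\le13\eta(m)$, and every point of $M$ has a neighborhood $W$ with*

$$|s-s'|\le2\qquad\text{whenever }p(m,s),\,p(m',s')\in W.$$

**PROOF.** Put $\nu:=\sum j\varphi_j\ge1$, and let $a_j$ be the $X$-coordinate of some point of $U_j$. Take a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Enumerate the pairs of integers $i\ge1$, $j\ge0$ as $(i_k,j_k)$, and set

$$\chi_k(m,s):=\chi(\nu(m)-i_k)\,\chi(s-j_k).$$

This family is locally finite. At each point at most four of its members are nonzero, and one equals $1$. If $\chi_k(m,s)\ne0$, then $\nu(m)<i_k+1$, and so $m\in K^{i_k}$.

Using Lemma 3.1, choose successively finite-dimensional subspaces $F_1\subset F_2\subset\cdots$ and fields $u_k$ as follows. The space $F_k$ contains $a_1,\dots,a_{i_k}$ and the ranges of all $u_l$ with $l<k$, and $\operatorname{dist}(u_k;F_k)\ge1/3$ on $K^{i_k}$. For $m=(z,a)$ define

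$$x(m,s):=a+\eta(m)\sum_k\chi_k(m,s)u_k(m),\qquad p(m,s):=\big(z,\rho_z(x(m,s))\big).$$

By (3.1), (3.3), and (2.3), the retraction moves $x(m,s)$ by at most $C\varepsilon\eta(m)$. Hence $d(p(m,s),m)\le13\eta(m)$, and $p(m,s)\in M$.

Suppose that $|s-s'|>2$, and let $m=(z,a)$, $m'=(z',a')$. No $\chi_l$ is nonzero at both $(m,s)$ and $(m',s')$. Choose $k,k'$ with $\chi_k(m,s)=\chi_{k'}(m',s')=1$, and assume by symmetry that $k<k'$. By (3.2), the points $a$ and $a'$ are within $\varepsilon\eta(m)$ and $\varepsilon\eta(m')$ of $F_{k'}$, respectively. Up to these two errors, $x(m',s')-x(m,s)$ equals

$$y+\eta(m')u_{k'}(m')+\sum_{l>k'}c_lw_l.\tag{3.4}$$

Here $y\in F_{k'}$, the sum has at most six terms, $w_l\in F_{l+1}$, $\|w_l\|\le3$, and $\operatorname{dist}(w_l;F_l)\ge1/3$. For $g\in F_l$ and $c\in\mathbb R$,

$$\|g+cw_l\|\ge\max\{|c|/3,\ \|g\|-3|c|\}\ge\|g\|/10.$$

Adding the terms in increasing order of $l$, we see that (3.4) has norm at least $10^{-6}\eta(m')/3$. Consequently,

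$$d\big(p(m,s),p(m',s')\big)\ge10^{-7}\min\{\eta(m),\eta(m')\}-C\varepsilon\big(\eta(m)+\eta(m')\big).\tag{3.5}$$

Let $W$ be the ball of radius $10^{-8}\eta(m_0)$ about a given $m_0\in M$. If both image points were in $W$, then $\eta(m)$ and $\eta(m')$ would lie between $0.9\eta(m_0)$ and $1.1\eta(m_0)$. This contradicts (3.5). $\square$

**4. Local triviality.** Two continuous mappings $F,G:N\to P$ between metric spaces are *$\mathcal V$-close*, for an open cover $\mathcal V$ of $P$, if each pair $F(n),G(n)$ lies in a member of $\mathcal V$. We say that $F$ is *approximable* by mappings of some class if for every $\mathcal V$ the class contains a mapping $\mathcal V$-close to $F$. Every open cover has a *Lebesgue function*, that is, a $1$-Lipschitz function $\omega$ with values in $(0,1]$ such that each ball $B(y,\omega(y))$ lies in a member of the cover. So approximation can equivalently be expressed by inequalities $d(F,G)\le\beta\circ F$ with arbitrary positive continuous $\beta$.

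A class of continuous mappings is *stable* if, with each member $F$, it contains all continuous mappings $\mathcal V$-close to $F$ for some $\mathcal V$. Given an open cover $\mathcal U$ of $N$, we call $F$ a *$\mathcal U$-map* if each point of $P$ has a neighborhood whose preimage lies in a member of $\mathcal U$. Passing to a star refinement shows that the $\mathcal U$-maps form a stable class.

The next lemma is a form of the Baire principle and of Bing's shrinking criterion; compare [16, Section 1].**LEMMA 4.1.** *Let $N$ and $P$ be complete metric spaces.*

(i) *Let $\mathcal F$ be a class of continuous mappings $N\to P$, and let $\mathcal O_1,\mathcal O_2,\dots$ be stable classes. Suppose that, for each $i$, every member of $\mathcal F$ is approximable by members of $\mathcal F\cap\mathcal O_i$. Then every member of $\mathcal F$ is approximable by mappings in $\bigcap\mathcal O_i$ that are uniform limits of members of $\mathcal F$.*

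(ii) *Let $\pi:N\to P$ be a continuous surjection, and let $\mathcal G$ be a group of homeomorphisms of $N$. Suppose that, for every $\mathcal U$, $\pi$ is approximable by $\mathcal U$-maps of the form $\pi h$ with $h\in\mathcal G$. Then $\pi$ is approximable by homeomorphisms onto $P$ that are uniform limits of mappings $\pi h$, $h\in\mathcal G$.*

**PROOF.** (i) Start with $F_0\in\mathcal F$ and an arbitrarily small $1$-Lipschitz function $\beta_0:P\to(0,1]$. Choose inductively $F_i\in\mathcal F\cap\mathcal O_i$ with $d(F_i,F_{i-1})\le\beta_{i-1}\circ F_{i-1}$. Then choose a positive $1$-Lipschitz $\beta_i\le\beta_{i-1}/4$ such that $d(G,F_i)\le2\beta_i\circ F_i$ implies $G\in\mathcal O_i$ for continuous $G$. We have $\beta_i\circ F_i\le\frac12\beta_{i-1}\circ F_{i-1}$. So $(F_i)$ has a uniform limit $G$, and $d(G,F_i)\le2\beta_i\circ F_i$ for all $i\ge0$.

(ii) Apply (i) to $\mathcal F=\{\pi h\mid h\in\mathcal G\}$ and the classes of $\mathcal U_i$-maps, where $\mathcal U_i$ has mesh at most $1/i$. To approximate $\pi h$, use the assumption for the cover $h(\mathcal U_i)$. The limit $G$ has the property that $(n_k)$ converges whenever $(G(n_k))$ does, so it is a closed embedding. As a uniform limit of surjections it has dense range, and hence it is onto. $\square$

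From now on,

$$N:=M\times D,\qquad T:=M\times\Sigma\subset N,$$

and $\pi:N\to M$ is the projection. When applying Lemma 4.1 to a Polish space, we use a complete compatible metric that majorizes the given one. Our aim is to approximate $\pi$ by fiberwise homeomorphisms.

**LEMMA 4.2.** *For every gauge $\eta$ there is a fiberwise closed embedding $v:T\to M$, with $d(v(t),\pi t)\le\eta(\pi t)$, whose image $\Omega$ has the following property.*

(Z) *For every gauge $\eta'$ and every open $G\supset\Omega$, there is a fiberwise $p:M\to M$ such that $d(p(m),m)\le\eta'(m)$, $p$ is the identity outside $G$, and $\Omega\cap\operatorname{cl}p(M)=\emptyset$.*

**PROOF.** Put $T':=T\times(0,1]$ and $T_n:=T\times[1/n,1]$. Let $(\psi_j)$ be the coordinates of a closed embedding of the Polish space $T'$ into $[0,\infty)^{\mathbb N}$. Let $\mathcal F$ consist of the fiberwise mappings $F:T'\to M$ with $F(t,\lambda)=\pi t$ for all $t$ and all $\lambda$ below some positive constant. Let $\mathcal O_{n,j}$ consist of the continuous $F$ for which each point of $M$ has a neighborhood $W$ such that $\psi_j$ oscillates by at most $1/n$ on $F^{-1}(W)\cap T_n$. This class is stable, again by star refinement.

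Given $F\in\mathcal F$, take $p$ from Theorem 3.2 for an arbitrarily small gauge. For $y=(t,\lambda)$ write $F(y)=(z,a)$ and $p(F(y),2n\psi_j(y))=(z,a')$, and put

$$F'(y):=\big(z,\rho_z(a+\chi(\lambda)(a'-a))\big).$$

Here $\chi$ is continuous with values in $[0,1]$, vanishes for $\lambda\le1/(2n)$, and equals $1$ for $\lambda\ge1/n$. Then $F'\in\mathcal F\cap\mathcal O_{n,j}$ and $d(F'(y),F(y))\le5\|a'-a\|$.

By Lemma 4.1(i), there is a fiberwise $F\in\bigcap\mathcal O_{n,j}$ such that $d(F(t,\lambda),\pi t)\le\eta(\pi t)$, and $F(t,\lambda)\to\pi t$ uniformly as $\lambda\downarrow0$. If $y_i\in T_n$ and $F(y_i)$ converges, then each sequence $(\psi_j(y_i))_i$ converges, and so does $(y_i)$. Thus $F$ is a closed embedding on every $T_n$. Set $v:=F(\cdot,1)$.

To prove (Z), extend $F$ continuously by $F(t,0):=\pi t$, and fix $\sigma_0\in\Sigma$. Choose a continuous $\lambda:M\to[0,1/2]$, positive exactly on $G$, and so small that

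$$p(m):=F\big((m,\sigma_0),\lambda(m)\big)$$

is within $\eta'(m)$ of $m$. Suppose that $p(m_i)\to m\in\Omega$. For $n\ge2$ the closed set $F(T\times[1/n,1/2])$ misses $\Omega$, so $\lambda(m_i)\to0$. Then $m_i\to m$, and hence $\lambda(m)=0$. This contradicts $m\in G$. $\square$

We next produce charts and homeomorphisms of $N$. The change of variables in the proof adapts the idea of [15].

**LEMMA 4.3.** (i) *Every point of $N$ has an open neighborhood fiberwise homeomorphic to $Z'\times\ell_2$, with $Z'$ open in $Z$.*

(ii) *Let $\eta$ be a gauge, and let $p:T\to M$ be fiberwise with $d(p(t),\pi t)\le\eta(\pi t)$. Then there is a fiberwise homeomorphism $k$ of $N$ that fixes $M\times\{0\}$ pointwise and satisfies $\pi k=p$ on $T$. Moreover, if $k(n)\ne n$, then there is $t\in T$ with $p(t)\ne\pi t$ such that both $\pi n$ and $\pi k(n)$ are within $20\eta(\pi t)$ of $\pi t$. In particular,*

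$$d(\pi k(n),\pi n)\le41\min\{\eta(\pi n),\eta(\pi k(n))\}.\tag{4.1}$$

**PROOF.** Let $E:=c_0(X)$. For $m=(z,a)\in M$ and $e=(e_n)_{n\ge0}\in E$ with $\|e\|<1$, put

$$x_n:=a+2^{-n}e_n\quad(n\ge0),\qquad\xi_n:=2^n\big(x_n-\rho_z(x_{n-1})\big)\quad(n\ge1),$$

and $\Gamma(m,e):=(z,x_0,\xi)$. By Lemma 2.4, $\|\xi_n\|\le\|e_n\|+10\|e_{n-1}\|$. Thus $\xi\in c_0(X)$, $\|\xi\|<11$, and $\|x_0\|<2$.

Conversely, given $(z,x_0,\xi)$ with these bounds, define recursively $y_n:=\rho_z(x_n)$ and $x_n:=y_{n-1}+2^{-n}\xi_n$. Then $\|y_n-y_{n-1}\|\le5\cdot2^{-n}\|\xi_n\|$. So the recursion stays in $B(0,100)$, and $y_n$ converges to some $a\in S_z$. With $e_n:=2^n(x_n-a)$ we have

$$\|a-y_0\|\le5\|\xi\|,\qquad\|e_0\|\le\|x_0-y_0\|+5\|\xi\|,\qquad\|e_n\|\le9\sup_{l\ge n}\|\xi_l\|\quad(n\ge1).\tag{4.2}$$

Both constructions are continuous in each coordinate, and the tail estimates make them continuous in norm. They are inverse to each other. Hence $\Gamma$ is a fiberwise homeomorphism of $M\times\{\|e\|<1\}$ onto an open subset of $Z\times X\times c_0(X)$, namely the set where the second construction gives $\|a\|<1$ and $\|e\|<1$.

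By (K) and (A), we may identify $D$ with $E\times\ell_2$ so that $\Sigma$ corresponds to $\{0\}\times\ell_2$ and the center of $D$ corresponds to a point $(e^*,0)$ with $\|e^*\|=1$. Assertion (i) now follows by translating in $E$, applying $\Gamma$, and using (K).

For (ii), regard $p$ as a mapping on $M\times\ell_2$. Given $z$, $x_0$, and $w\in\ell_2$, define $c\in X$ by

$$p\big((z,y_0),w\big)=(z,y_0+c)\quad\text{if }\|y_0\|<1,\qquad c:=0\quad\text{otherwise}.$$

Since $\|c\|\le10^{-3}(1-\|y_0\|)_+$, the vector $c$ depends continuously on $(z,x_0,w)$. Keeping all other coordinates fixed, add to $\xi_1$ the vector

$$2c\,\Big(1-\frac{\|x_0-y_0\|+\|\xi\|}{4\|c\|}\Big)_+,$$

understood as $0$ when $c=0$. This perturbation is continuous and is $1/2$-Lipschitz in $\xi$. By the contraction principle we obtain a homeomorphism in $\xi$ that, together with its inverse, depends continuously on the parameters. It is the identity outside the set $\{\|x_0-y_0\|+\|\xi\|<4\|c\|\}$, and so it preserves this set. On this set (4.2) gives

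$$\|a-y_0\|\le20\|c\|,\qquad\|a\|<1,\qquad\|e\|\le36\|c\|<1/2.$$

Transporting the homeomorphism by $\Gamma$ and extending by the identity, we get a fiberwise homeomorphism $k$ of $N$. It fixes $M\times\{(e^*,0)\}$ and has the stated displacement property, with $t=((z,y_0),w)$. Finally, a point of $T$ has $x_0=y_0=a$ and $\xi=0$. Its image has $\xi=(2c,0,0,\dots)$, so $x_n=a+c\in S_z$ for $n\ge1$. Thus $\pi k=p$ on $T$. $\square$

Let $\Omega\subset M$ be a nonempty closed set with property (Z). Put $\alpha:=\min\{1,\operatorname{dist}(\cdot\,;\Omega)\}$ and

$$N_\Omega:=\{(m,w)\in N\mid\|w\|\le\alpha(m)\},\qquad\kappa(m,w):=(m,\alpha(m)w).$$

The surjection $\kappa:N\to N_\Omega$ collapses each fiber over $\Omega$ to a point and is a homeomorphism over $M\setminus\Omega$.

**LEMMA 4.4.** *The mapping $\kappa$ is approximable by fiberwise homeomorphisms of $N$ onto $N_\Omega$ that fix $M\times\{0\}$ pointwise.*

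**PROOF.** We apply Lemma 4.1(ii) to the group of fiberwise homeomorphisms of $N$ that fix $M\times\{0\}$ pointwise. Let $\mathcal U$ and $\mathcal V$ be open covers of $N$ and $N_\Omega$. Choose a gauge $\eta$ such that each ball $B((m,0),200\eta(m))$ of $N$ lies in a member of $\mathcal U$, and its trace on $N_\Omega$ lies in a member of $\mathcal V$.

Take $p$ from (Z) for $\eta$ and $G=\{\alpha<\eta\}$, and take $k$ from Lemma 4.3 for $p\circ\pi|_T$. Then $k$ moves only points over $\{\alpha<22\eta\}$. Choose a closed neighborhood $W\subset G$ of $\Omega$ that misses $p(M)$. The closed set $Q:=k^{-1}(W\times D)$ lies over $\{\alpha<22\eta\}$ and misses $T$.

For $t=(m,\sigma)\in T$ put $\beta(t):=\min\{1/2,\operatorname{dist}(t;Q)\}>0$. If $(m,r\sigma)\in Q$ with $0\le r\le1$, then $r\le1-\beta(t)$. Let $\ell_t$ be the homeomorphism of $[0,1]$ that fixes $0$, $\eta(m)/2$, and $1$, sends $1-\beta(t)$ to $\eta(m)$, and is affine in between. Take a continuous $\chi:M\to[0,1]$ equal to $1$ on $\{\alpha\le22\eta\}$ and to $0$ on $\{\alpha\ge30\eta\}$. Then

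$$g(m,r\sigma):=\big(m,[\chi(m)\ell_t(r)+(1-\chi(m))r]\,\sigma\big)$$

belongs to our group, and $g(Q)\subset\{(m,w)\mid\|w\|\le\eta(m)\}$.

Put $h:=kg^{-1}$. If $h(n)\ne n$ and $m=\pi n$, then $\alpha(m)<30\eta(m)$. By (4.1), both $\kappa(n)$ and $\kappa h(n)$ are then within $112\eta(m)$ of $(m,0)$. So $\kappa h$ is $\mathcal V$-close to $\kappa$.

The $\mathcal U$-map condition is automatic over $M\setminus\Omega$. For $m\in\Omega$, consider the part of $N_\Omega$ over $W':=W\cap B(m,\eta(m))$. Its preimage under $\kappa h$ is $gk^{-1}(W'\times D)$, which lies in $B((m,0),50\eta(m))$. Hence $\kappa h$ is a $\mathcal U$-map. $\square$

**THEOREM 4.5.** *For an admissible family in a separable Banach space, every point of the total space $M$ has an open neighborhood fiberwise homeomorphic to $Z'\times\ell_2$, with $Z'$ open in $Z$.*

**PROOF.** By Lemma 4.3(i), it suffices to find a fiberwise homeomorphism of $N$ onto $M$. We apply Lemma 4.1(ii) to $\pi$ and the group $\mathcal G$ of all fiberwise homeomorphisms of $N$. Let $\mathcal U$ be an open cover of $N$ with Lebesgue function $\omega$, and let $\eta$ be an arbitrarily small gauge with $\eta(m)\le10^{-3}\omega(m,0)$. We must find a $\mathcal U$-map $\pi h$, $h\in\mathcal G$, within $50\eta\circ\pi$ of $\pi$.

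*Step 1: making the fibers through $T$ trivial.* Take $v$ and $\Omega=v(T)$ from Lemma 4.2, and take $k$ from Lemma 4.3 with $\pi k=v$ on $T$. Then $k(T)$ is the graph of a continuous mapping $\Omega\to D$. Identify $D$ with $\ell_2$, keeping the origin fixed, extend this mapping to $M$ by Dugundji's theorem, and subtract the extension. This gives $k'\in\mathcal G$ with $\pi k'=\pi$ and $k'k(t)=(v(t),0)$ for $t\in T$.

Take $\phi:N\to N_\Omega$ from Lemma 4.4 with $d(\pi\phi,\pi)\le\eta\circ\pi$, and put

$$\Lambda:=\phi k'k,\qquad F:=\pi\Lambda.$$

Then $F=v$ on $T$ and $d(F,\pi)\le43\eta\circ\pi$. Moreover,

$$F(n_i)\to v(t)\quad\Longrightarrow\quad n_i\to t\qquad(n_i\in N,\ t\in T).\tag{4.3}$$

Indeed, the definition of $N_\Omega$ forces $\Lambda(n_i)\to(v(t),0)=\Lambda(t)$.

The mapping $F$ is approximable by mappings $\pi h$ with $h\in\mathcal G$. To see this, take $h=\phi_1^{-1}\Lambda$, where $\phi_1$ is given by Lemma 4.4 and is arbitrarily close to $\kappa$. Then $\pi h=\pi\kappa h$ is arbitrarily close to $\pi\phi_1h=F$. By stability, it now suffices to find $g\in\mathcal G$ such that $\pi g=\pi$ and $Fg^{-1}$ is a $\mathcal U$-map.

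*Step 2: stretching a collar of $T$.* For $t=(m,\sigma)\in T$ and $0\le\lambda\le1$, write $[t,\lambda]:=(m,(1-\lambda)\sigma)$. The function

$$\gamma(t):=10^{-2}\min_{0\le\lambda\le1}\omega([t,\lambda])$$

is positive and $10^{-2}$-Lipschitz. By (4.3), each $v(t)$ has an open neighborhood $W^t$ with

$$F^{-1}(W^t)\subset\{[t',\lambda]\mid d(t,t')<\gamma(t)^2,\ \lambda<1/2\}.$$

Put $W_0:=\bigcup_tW^t$ and $\beta_0:=1/2$. We choose inductively open neighborhoods $W_i$ and closed neighborhoods $V_i$ of $\Omega$, and continuous functions $0<\beta_{i+1}\le\beta_i/2$ on $T$. With $O_i:=\{[t,\lambda]\mid\lambda<\beta_i(t)\}$, we require

$$F^{-1}(W_i)\subset O_i,\qquad V_i\subset W_i\cap\{\alpha\le2^{-i}\},\qquad F(O_{i+1})\subset V_i.\tag{4.4}$$

Here $V_i$ exists by normality, $\beta_{i+1}$ by the continuity of $F$, and $W_{i+1}$ by (4.3).

Let $\ell_t$ be the increasing homeomorphism of $[0,1]$ with

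$$\ell_t(\beta_i(t))=(1-\eta(\pi t))(1-\gamma(t))^i\qquad(i\ge0)$$

that is affine on $[1/2,1]$ and on each $[\beta_{i+1}(t),\beta_i(t)]$. It depends continuously on $t$ in the uniform norm. Define $g[t,\lambda]:=[t,\ell_t(\lambda)]$. For $\|w\|\le1/2$ we have $g(m,w)=(m,2\eta(m)w)$, so $g$ and its inverse are continuous at $M\times\{0\}$ as well. Thus $g\in\mathcal G$ and $\pi g=\pi$.

*Step 3: verification.* For each $m\in M$ we need a neighborhood $W$ such that $g(F^{-1}(W))$ lies in a member of $\mathcal U$. If $m\in\Omega$, this follows from (4.3) and the continuity of $g$.

If $m\notin V_0$, take $W:=B(m,\eta(m))\setminus V_0$. A point $[t,\lambda]\in F^{-1}(W)$ satisfies $d(\pi t,m)\le47\eta(m)$, and $\lambda\ge\beta_1(t)$ by (4.4). The $D$-coordinate of its image under $g$ therefore has norm at most

$$\eta(\pi t)+\gamma(t)\le2\eta(m)+\omega(m,0)/50.$$

Hence $g(F^{-1}(W))\subset B((m,0),\omega(m,0))$.

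If $m\in V_0\setminus\Omega$, choose $t$ with $m\in W^t$, and let $i\ge1$ be the first index with $m\notin V_i$. Take $W:=(W^t\cap W_{i-1})\setminus V_i$. By (4.4), every $[t',\lambda]\in F^{-1}(W)$ satisfies

$$d(t,t')<\gamma(t)^2,\qquad\beta_{i+1}(t')\le\lambda<\beta_{i-1}(t').$$

So $\ell_{t'}(\lambda)$ is within $\gamma(t')$ of $\ell_{t'}(\beta_i(t'))$. Since $|\gamma(t)-\gamma(t')|\le\gamma(t)^2/100$ and $i(1-s)^{i-1}\le1/s$ for $0<s<1$, the latter number is within $\gamma(t)$ of $\lambda^*:=\ell_t(\beta_i(t))$. Thus $g(F^{-1}(W))\subset B([t,\lambda^*],5\gamma(t))$, and this ball lies in a member of $\mathcal U$. $\square$

**5. Applications to flat sets and restrictive metric regularity.** Recall that $\delta_0$ is an absolute constant. We begin with the disk theorem.

**THEOREM 5.1.** *Let $X$ be a separable Banach space, let $\bar x\in S\subset X$, and let $S\cap B(\bar x,r_0)$ be closed. Suppose that, for all $a\in S\cap B(\bar x,r_0)$ and $0<r\le r_0$, the set $S$ is $\delta_0$-flat at $(a,r)$ along an infinite-dimensional closed subspace $L_{a,r}$. Then the following hold.*

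(i) *Some open neighborhood of $\bar x$ in $S$ is homeomorphic to $\ell_2$.*

(ii) *If the subspaces $L_{a,r}$ also have infinite codimension and $L$ is one of them, then there is a homeomorphism $\Psi$ of $X$ such that $\Psi(0)=\bar x$ and $\Psi(L)$ coincides with $S$ near $\bar x$.*

**PROOF.** After translating and dilating, we may assume that $\bar x=0$ and $r_0=R^2$. Flatness at $(0,1/4)$ along an infinite-dimensional subspace gives an infinite separated subset of $S\cap B(0,1/4)$. By Proposition 2.2(i), the family consisting of $S$ alone is admissible. Theorem 4.5 gives (i).

For (ii), we first show that $S\cap B(0,1)$ is a Z-set in $X$. Write $d_S:=\operatorname{dist}(\cdot\,;S)$. By (1.3),

$$|d_S(y)-\operatorname{dist}(y-a;L_{a,r})|\le\delta_0r\qquad\text{if }\|y-a\|<r/2.\tag{5.1}$$

In particular, $S$ has no interior points in $B(0,3)$. We claim that, for $a\in S\cap B(0,3)$ and $0<r\le1$, every compact $K\subset B(a,r)\setminus S$ contracts to a point in $B(a,3r)\setminus S$.

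Let $\rho$ be the retraction of Lemma 2.4. For $x\in B(0,5)\setminus S$, apply (5.1) at $\rho(x)$ with radius $20d_S(x)$. This gives

$$d_S\big(x+s(x-\rho(x))\big)\ge(0.95+s)\,d_S(x)\qquad(0\le s\le1).$$

Starting from $x_0\in K$, follow the polygonal path with vertices $x_{k+1}:=2x_k-\rho(x_k)$ until its length equals $r$. The $k$th segment has length between $d_S(x_k)$ and $4d_S(x_k)$, and $d_S(x_{k+1})\ge1.95d_S(x_k)$. So the length $r$ is reached, and the endpoint satisfies $d_S\ge r/10$. Parametrized by arc length, these paths deform $K$ within $B(a,2r)\setminus S$ onto a compact set $K'$.

Let $Q$ be the quotient mapping by $L_{a,10r}$. By (5.1), $\|Q(y-a)\|\ge r/11$ for $y\in K'$. The quotient is infinite-dimensional, so there is $e\in B(0,r)$ such that $Qe$ is at distance at least $r/3$ from the compact set $[-22,22]\cdot Q(K'-a)$. Considering $s\le1/22$ and $s\ge1/22$ separately in the first inequality, we get

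$$\|Q(y-a+se)\|\ge r/66,\qquad\|Q(s(y-a)+e)\|\ge r/3\qquad(y\in K',\ 0\le s\le1).$$

By (5.1), translating $K'$ by $e$ and then contracting it linearly to $a+e$ avoids $S$. This proves the claim.

Now take a continuous mapping of a cube into $X$ and a fine triangulation of the cube. Consider the subcomplex generated by the simplices whose images meet $B(0,2)$. Move the images of its vertices slightly off $S$, and extend over its skeleta in turn. If the image of the boundary of a simplex has diameter at most $r$ and comes within $r$ of a point of $S$, use the claim with radius $2r$. Otherwise extend by coning in the convex hull. Diameters grow by a bounded factor in each of finitely many steps. So the new mapping misses $S$ on the subcomplex and is arbitrarily close to the old one. Extend the difference to the cube with the same bound. The resulting mapping misses $S\cap B(0,1)$, which is therefore a Z-set.

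By (i) and (K), there is a homeomorphism $\psi$ from $L$ onto an open subset of $S$, with $\psi(0)=0$. For a sufficiently small closed ball $B_L\subset L$ about $0$, the set $\psi(B_L)$ is closed in $X$ and lies in $S\cap B(0,1)$. Both $B_L$ and $\psi(B_L)$ are Z-sets in $X$. By (A), $\psi|_{B_L}$ extends to a homeomorphism $\Psi$ of $X$. Since $\psi(B_L)$ is a neighborhood of $0$ in both $S$ and $\Psi(L)$, assertion (ii) follows. $\square$

We come to the rank theorem. It makes no assumption on the kernels or ranges of the operators $A_{x,r}$; the ranges need not even be closed.

**THEOREM 5.2.** *Let $X$ and $Y$ be separable Banach spaces, let $f:X\to Y$ be RMR around $\bar x$ with constant $\mu$, and put $\bar y:=f(\bar x)$. Suppose that (1.2) holds for all $x\in B(\bar x,r_0)$ and $0<r\le r_0$. Then the following hold.*

(i) *If $f^{-1}(\bar y)$ is not locally compact at $\bar x$, then there are open neighborhoods $U$ of $\bar x$ in $X$ and $V$ of $\bar y$ in $f(X)$, and a homeomorphism $\Phi:V\times\ell_2\to U$, such that*

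$$f(\Phi(y,w))=y\qquad(y\in V,\ w\in\ell_2).$$

(ii) *If $f(X)$ is not locally compact at $\bar y$, then $\bar y$ has arbitrarily small open neighborhoods in $f(X)$ that are homeomorphic to $\ell_2$.*

*If both conditions hold, then $f:X\to f(X)$ is topologically equivalent near $\bar x$ to the projection $\ell_2\times\ell_2\to\ell_2$.*

**PROOF.** Letting $h\to0$ and then $r\downarrow0$ in (1.2), we see that $f$ is continuous near $\bar x$. Also, $f(X)\cap B(\bar y,t)$ is complete for small $t$. Indeed, a Cauchy sequence in it has a subsequence with $\sum\|y_{k+1}-y_k\|\le t$. By (1.1), there are $x_k\in f^{-1}(y_k)$ with $\|x_1-\bar x\|\le2\mu t$ and $\|x_{k+1}-x_k\|\le2\mu\|y_{k+1}-y_k\|$. Then $f(\lim x_k)=\lim y_k$.

(i) For small $s>0$ consider

$$Z:=f(X)\cap B\big(\bar y,\varepsilon s/(2\mu)\big),\qquad S_y:=\frac{f^{-1}(y)-\bar x}{s}\quad(y\in Z).$$

Conditions (a) and (d) of Definition 2.3 follow from continuity and the assumption on $f^{-1}(\bar y)$. Applying (1.1) to almost nearest points gives $|d_y-d_{y'}|\le\mu\|y-y'\|/s$ on $B(0,R)$, which is (b). To check (c), let $f(a)=f(x_i)=y$, where $a$ is near $\bar x$, $x_i\in B(a,r)$, and $r$ is small. For $x=a+\sum\lambda_i(x_i-a)$ with $\sum|\lambda_i|\le R$, inequalities (1.1) and (2.2) give

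$$\operatorname{dist}(x;f^{-1}(y))\le\mu\|f(x)-y\|\le\varepsilon r.$$

So the family is admissible. The mapping $x\mapsto(f(x),(x-\bar x)/s)$ identifies a neighborhood of $\bar x$ in $X$ with the total space $M$, and it turns $f$ into the projection onto $Z$. Apply Theorem 4.5 and shrink $Z'$ so that it is open in $f(X)$.

(ii) Let $y\in f(X)$ be near $\bar y$, and let $y_i\in f(X)\cap B(y,r)$ with $r$ small. By (1.1), choose $a\in f^{-1}(y)$ near $\bar x$ and $x_i\in f^{-1}(y_i)\cap B(a,3\mu r/2)$. By (2.2), the point $y+\sum\lambda_i(y_i-y)$ is within $\varepsilon r$ of $f(X)$ whenever $\sum|\lambda_i|\le R$. Thus, for small $s$, the single set $(f(X)-\bar y)/s$ forms an admissible family in $Y$, and Theorem 4.5 applies. $\square$

Under (i), the one chart $\Phi$ identifies $f^{-1}(\Theta)\cap U$ with $(\Theta\cap V)\times\ell_2$ for *every* set $\Theta\subset Y$. This is the topological counterpart of the inverse image calculus in [12, Section 3], where the normals to $f^{-1}(\Theta)$ are computed from those to $\Theta\cap f(X)$.

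When the approximating operators are uniformly surjective, all the assumptions can be read off from them. We obtain an implicit function theorem without derivatives.

**COROLLARY 5.3.** *Let $X$ and $Y$ be separable Banach spaces, and let (1.2) hold for all $x\in B(\bar x,r_0)$ and $0<r\le r_0$. Suppose that each $A_{x,r}$ has infinite-dimensional kernel and satisfies $A_{x,r}(B(0,\mu/2))\supset B(0,1)$. Then the conclusion of Theorem 5.2(i) holds with $V$ open in $Y$.*

**PROOF.** Let $x$ and $y$ be near $\bar x$ and $f(\bar x)$, with $t:=\|y-f(x)\|>0$. Put $r:=\mu t/2$, and solve $A_{x,r}h=y-f(x)$ with $\|h\|\le r$. By (1.2), $\|y-f(x+h)\|\le t/2$. Iterating gives (1.1) for all $y\in Y$ near $f(\bar x)$. By (1.1) and (1.2), every point of $\bar x+(\ker A_{\bar x,r}\cap B(0,r))$ is within $\delta_0r$ of $f^{-1}(f(\bar x))$ when $r$ is small. So this level set is not locally compact at $\bar x$, and Theorem 5.2(i) applies. $\square$

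For strictly differentiable mappings, no restriction on dimensions remains, and the coordinates extend to the ambient spaces.

**COROLLARY 5.4.** *Let $X$ and $Y$ be separable Banach spaces, and let $f:X\to Y$ be strictly differentiable at $\bar x$ and RMR around $\bar x$. Put $A:=\nabla f(\bar x)$. Then there are homeomorphisms $\Phi$ and $\Psi$ from neighborhoods of the origins of $X$ and $Y$ onto neighborhoods of $\bar x=\Phi(0)$ and $f(\bar x)=\Psi(0)$ such that*

$$f\circ\Phi=\Psi\circ A\quad\text{near }0.$$

*Moreover, $\Psi$ locally carries $A(X)$ onto $f(X)$.*

**PROOF.** Put $\bar y:=f(\bar x)$, $K:=\ker A$, and $L:=A(X)$. By [12, Theorem 2.2], $L$ is closed. Near $\bar x$, condition (1.2) holds with $A_{x,r}=A$ and with any prescribed positive number in place of $\delta_0$.

First we show that $f$ is locally the projection $V\times K\to V$, where $V$ is a neighborhood of $\bar y$ in $f(X)$. Suppose that $\dim K=\infty$. By (1.1), $\operatorname{dist}(\bar x+h;f^{-1}(\bar y))=o(\|h\|)$ for $h\in K$. So the level set is not locally compact at $\bar x$, and we use Theorem 5.2(i) and (K).

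Suppose instead that $\dim K<\infty$, and let $P$ be a projection onto $K$. The operator $(A,P)$ is bounded below, so $(f,P)$ is a bi-Lipschitz embedding near $\bar x$. Let $(y,w)\in f(X)\times K$ be near $(\bar y,P\bar x)$. Start from $x_0\in f^{-1}(y)$ near $\bar x$, put $h_k:=w-Px_k$, and use (1.1) to choose $x_{k+1}\in f^{-1}(y)$ with

$$\|x_{k+1}-x_k-h_k\|\le2\mu\|f(x_k+h_k)-f(x_k)\|\le\frac{\|h_k\|}{2\|P\|+2}.$$

Then $\|h_{k+1}\|\le\|h_k\|/2$, and $x_k$ converges to a solution of $(f,P)(x)=(y,w)$ near $\bar x$. So $(f,P)$ is a local homeomorphism onto $f(X)\times K$.

Next we construct $\Psi$. If $L$ has finite dimension or finite codimension, let $Q$ be a projection onto $L$. By [12, Corollary 2.9], $Q|_{f(X)}$ has a continuous local inverse $g$ near $Q\bar y$, and we put $\Psi(y):=g(Q\bar y+Qy)+y-Qy$. Otherwise, observe that $f(X)$ is $\delta_0$-flat along $L$ at all points near $\bar y$ and all small scales. The first half of (1.3) follows by lifting two points with (1.1), and the second by applying the open mapping theorem to $A:X\to L$. As shown in the proof of Theorem 5.2, $f(X)$ is closed near $\bar y$. So Theorem 5.1(ii) provides $\Psi$.

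Finally, the Bartle-Graves theorem gives a homeomorphism $X\to L\times K$ that fixes the origin and has first component $A$. Compose it with $\Psi|_L\times\mathrm{id}$ and with the local product chart, translated in $K$ so that $(\bar y,0)$ corresponds to $\bar x$. This is the required $\Phi$. $\square$

For finite-dimensional flat sets, the charts of [6, 8] are bi-Hölder. In our setting no modulus of continuity is possible, even for a quadratic polynomial. The family of kernels used below is familiar from the theory of the gap between subspaces; see [13].

**EXAMPLE 5.5.** Let $J:\ell_1\to c_0$ be a bounded linear surjection, and define

$$f:\mathbb R\times\ell_1\times c_0\to c_0,\qquad f(t,x,y):=Jx-ty.$$

Then $f$ satisfies the assumptions of Corollary 5.4 at $0$, and $S:=f^{-1}(0)$ satisfies those of Theorem 5.1. However, no neighborhood of $0$ in $S$ is uniformly homeomorphic to an open subset of a Banach space.

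**PROOF.** The derivative $\nabla f(0)$ is surjective, so $f$ is metrically regular around $0$ by the Lyusternik-Graves theorem. Together with strict differentiability, this makes $S$ arbitrarily flat along $\ker\nabla f(0)$ near $0$.

Suppose that a neighborhood of $0$ in $S$ is uniformly homeomorphic to an open subset of a Banach space $G$. Since $\{0\}\times\{0\}\times c_0\subset S$, the unit ball of $c_0$ embeds uniformly into the unit ball of $G$. Near $(t,0,0)$ with $t\ne0$, the set $S$ is the Lipschitz graph $y=Jx/t$ over an open subset of $\mathbb R\times\ell_1$. So the unit ball of $G$ embeds uniformly into that of $\ell_1$, and then into $\ell_2$ by the Mazur map. But the unit ball of $c_0$ does not embed uniformly into any reflexive space [10]. $\square$
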